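# Active Feature Acquisition With Training Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for Active Feature Acquisition (AFA) often have to be learned from records in which many features were never measured. Rezvan et al. (2026) showed that if each of $d$ features is missing independently with probability $p$, learning a policy with budget $b$ costs a factor $(1-p)^{-b}$ in sample size, whereas using only complete records costs $(1-p)^{-d}$. In practice, missingness depends on the data. We prove that the factor $(1-p)^{-b}$ suffices under every missing at random (MAR) mechanism in which each feature is missing with probability at most $p$, given the instance and the rest of the mask. The mechanism need not be monotone, sequential, or known, provided that the learner has a model of either the data or the mechanism. The reason is an exact reduction: one such record simulates an online acquisition episode with discount factor $1-p$. For policies with $L$ leaves, we remove the dependence on the budget and obtain bounds polynomial in $L$. Finally, we show that these results cannot come from a reduction to independent missingness. On some problems independent missingness is harmless even at a rate close to one, while a MAR mechanism forces the full factor $(1-p)^{-b}$.

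## 1 Introduction

An AFA policy decides which test to order next from the results it has seen. The records available for training it were usually produced in a similar way, by someone who ordered tests because of other results. Their missingness therefore depends on the data.

Rezvan et al. (2026) formalized AFA with Incomplete Training Data (AFA-ITD). Their main theorem says that the price of missingness is exponential in the budget rather than in the dimension. It assumes that features are missing independently and completely at random (MCAR), and they study MAR only experimentally.

Two obstacles stand in the way of a theory for MAR. The records that contain a given set of features are a biased sample. Moreover, the probability that this set is available can depend on missing values, so the usual inverse probability weight cannot be computed even if the mechanism is known. The standard remedy relies on complete records, which brings back the exponential dependence on the dimension.

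We overcome both obstacles. Our contributions are as follows.

- We show that a MAR record can be replayed as an exact online episode that survives each acquisition with probability $1-p$ (Theorem 1).
- We deduce data requirements of order $(1-p)^{-b}$ under unknown MAR mechanisms, given either a generative model or a model of the mechanism (Theorem 2).
- We give a signed Bellman backup whose cost depends on the number of leaves of a policy and not on its depth (Theorem 3 and Corollary 1).
- We prove that $(1-p)^{-b}$ is necessary under MAR even when there are arbitrarily many interchangeable acquisition routes. In particular, MCAR is not the least informative MAR mechanism (Theorem 4).

## 2 Related Work

We draw on three lines of work.

**AFA from Incomplete Training Data.** Janisch et al. (2020) train with acquisitions restricted to available features. Von Kleist et al. (2023) develop semi-offline estimators for evaluating AFA policies, and Kobayashi et al. (2025) give conditions under which a greedy objective is identified. The closest result is Theorem 1 of Rezvan et al. (2026): under independent MCAR, with at most $K$ values per feature, $\widetilde O(bK^b\varepsilon^{-2}(1-p)^{-b})$ records suffice for regret $\varepsilon$ when $K$ is fixed.

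**Non-Monotone MAR.** MAR makes the mechanism ignorable in the likelihood (Rubin, 1976). It includes mechanisms that no sequential procedure generates (Robins & Gill, 1997; Gill et al., 1997). Sun & Tchetgen Tchetgen (2018) reweight complete records, and Zou et al. (2026) study nonparametric maximum likelihood. To our knowledge, existing rates for general MAR depend on the probability of a complete record, which can be $(1-p)^d$ in our setting. Like Chen (2022), we use odds between missingness patterns, but our weights are placed on incomplete records.

**Off-Policy Evaluation and Population Recovery.** Replaying logged data by rejection is a standard idea (Li et al., 2011), and our signed backup resembles the recursion of Jiang & Li (2016). Lossy population recovery estimates the probability of one feature vector under independent erasures (Dvir et al., 2012; Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). We extend its signed estimators to MAR and reuse the three-lines argument of Polyanskiy et al.

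## 3 Problem Formulation

This section fixes the acquisition problem, the class of mechanisms, and the training data.

### 3.1 Active Feature Acquisition

An instance $z=(x,y)$ has law $P$ on $\mathcal X_1\times\dots\times\mathcal X_d\times\mathcal Y$. All alphabets are finite, of arbitrary size. A policy $\pi$ acquires features sequentially and stops with a set $\pi[x]\subseteq[d]$. Each feature costs at least one and the hard budget is $b$, so $|\pi[x]|\le b$. For a fixed predictor $f$ and a loss $\ell\in[0,1]$, let
$$
\mathcal L_P(\pi)=\mathbb E_P\big[\ell\big(f(x_{\pi[x]},\pi[x]),y\big)\big],\qquad 
\operatorname{Reg}(\pi)=\mathcal L_P(\pi)-\min_{\pi'\in\Pi}\mathcal L_P(\pi').
$$
Here $\Pi$ is a class of deterministic policies, by default all of them. We write $P^\pi$ for the law of $(\pi[x],x_{\pi[x]},y)$.

### 3.2 Missingness Mechanisms

A mechanism $\mu(T\mid z)$ gives, for every $z$, the law of the set $T\subseteq[d]$ of available features. Throughout, $0<p<1$ and $q=1-p$.

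**Definition 1 (MAR($p$)).** A mechanism is *MAR* if $\mu(T\mid z)$ depends on $z$ only through $(x_T,y)$. It is *MAR($p$)* if, in addition,
$$
q\,\mu(T\mid z)\le p\,\mu(T\cup\{a\}\mid z)\qquad\text{for all } z,\ T,\ a\notin T. \tag{1}
$$

The first requirement is the usual "everywhere" version of MAR (Seaman et al., 2013). Condition (1) says that each feature is missing with probability at most $p$, given the instance and the rest of the mask.

Independent MCAR satisfies (1) with equality. The MAR mechanism in the experiments of Rezvan et al. satisfies it with $p$ equal to its largest missingness probability. Any MAR mechanism becomes MAR($p$) if each feature is additionally measured, independently, with probability $q$.

### 3.3 AFA with Incomplete Training Data

The learner receives $n$ independent *records* $(T,x_T,y)$, and its policy is evaluated with all features available. Under MAR, a record has law
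$$
P^\mu(T,x_T,y)=\mu(T\mid x_T,y)\,P(x_T,y). \tag{2}
$$
We write $\operatorname{TV}$ for total variation and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance, so that $\operatorname{TV}\le H$.

## 4 Theoretical Analysis

We first reduce MAR records to online episodes and derive data requirements. We then remove the dependence on the budget for policies with few leaves. Finally, we give two lower bounds. Proofs are in Appendix A.

### 4.1 How a MAR Record Simulates an Online Episode

The probability that a set $S$ is available cannot in general be computed from a record. However, a record with available set $T$ determines $\mu(T'\mid z)$ for every $T'\subseteq T$. For $S\subseteq T$, it therefore determines
$$
\Sigma_S(T)=\sum_{A\subseteq S}\mu(T\setminus A\mid z).
$$
The ratio $\mu(T\mid z)/\Sigma_S(T)$ is the probability that $S$ is available *given the mask outside $S$*. This conditional probability is enough to remove the selection bias.

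**Definition 2 (Replay).** Run a policy on a record. Suppose it has acquired $S$ and requests $a\notin S$. If $a\notin T$, end the episode. Otherwise, reveal $x_a$ with probability $q\,\Sigma_{S\cup\{a\}}(T)/\Sigma_S(T)$, and end the episode with the remaining probability.

**Theorem 1 (Exact simulation).** *Let $\mu$ be MAR($p$). For every instance and every policy, replay has the same law as running the policy on the complete instance and ending the episode independently with probability $p$ at each request. Consequently, for all distributions $P,Q$ and every policy $\pi$ with budget $b$,*
$$
H^2(P^\pi,Q^\pi)\le(1-p)^{-b}\,H^2(P^\mu,Q^\mu). \tag{3}
$$

When $\mu$ is known, any online AFA algorithm can thus be run on the records, with discount factor $1-p$ and no selection bias. Inequality (3) is useful also when $\mu$ is unknown. It says that a generative model that fits the records predicts the outcomes of all policies simultaneously.

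### 4.2 Data Requirements for Restoration and Reweighting

**Definition 3 (Generative Restoration).** Given a class $\mathcal G$ of distributions, let $\widehat P\in\mathcal G$ maximize $\prod_i Q(x^{(i)}_{T_i},y^{(i)})$ over $Q\in\mathcal G$. Return a minimizer of $\mathcal L_{\widehat P}$ over $\Pi$.

We assume that the maximum is attained. Let $N$ be the least number of nonnegative functions of total mass at most $1+1/n$ such that every $Q\in\mathcal G$ lies pointwise below one of them. Then $N\le|\mathcal G|$. For latent class models with $k$ classes and alphabets of size at most $K$, rounding the parameters upward gives $\log N=O(kdK\log(nkdK))$.

For a deterministic policy with $S=\pi[x]$, define
$$
W_\pi^\mu=\mathbf 1\{S\subseteq T\}\,\frac{\Sigma_S(T)}{\mu(T\mid z)} .
$$
This weight is a function of the record. Here and below, ratios with denominator zero are set to zero.

**Definition 4 (Reweighting).** Given a finite class $\mathcal M$ of MAR($p$) mechanisms, let $\widehat\mu\in\mathcal M$ maximize $\prod_i\mu'(T_i\mid x^{(i)}_{T_i},y^{(i)})$ over $\mu'\in\mathcal M$. Return a policy in $\Pi$ that minimizes the empirical loss weighted by $W_\pi^{\widehat\mu}$.

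**Theorem 2 (Data requirements under MAR).** *Let $\mu$ be an unknown MAR($p$) mechanism, let $\varepsilon,\delta\in(0,1)$, and put*
$$
D=\frac{1}{\varepsilon^2(1-p)^b}.
$$
*The returned policy has regret at most $\varepsilon$ with probability at least $1-\delta$ in each of the following cases.*

1. *Generative restoration, if $P\in\mathcal G$ and $n\ge16\,D\log(eN/\delta)$.*
2. *Reweighting, for arbitrary $P$, if $\mu\in\mathcal M$ and $n\ge144\,D\log(4e|\mathcal M||\Pi|/\delta)$.*

With at most $K\ge2$ values per feature, $\log|\Pi|\le2K^{b-1}\log(d+1)$. Part 2 therefore attains the MCAR rate of Rezvan et al. under MAR, with one additional term $\log|\mathcal M|$.

Some model is necessary. With neither class restricted, even estimating the mean of one feature suffers from the curse of dimensionality (Robins & Ritov, 1997). Part 1 shows that a generative model removes the need to learn the mechanism at all.

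### 4.3 Policies with Few Leaves

Replay abandons an episode at the first missing feature, which is wasteful for long policies that rarely branch. Instead, one can continue along a default branch and cancel the resulting bias on the records where the feature is available.

We say that a deterministic policy has *at most $L$ leaves* if its final prediction, as a function of $x$, is computed by a decision tree with at most $L$ leaves. Each internal node partitions the alphabet of one feature into at least two branches. Let
$$
\gamma=\min\Big\{1,\log_2\frac1{1-p}\Big\},\qquad \kappa=\min\Big\{1,\frac{1-p}{p}\Big\}.
$$

**Theorem 3 (Budget-free comparison).** *Let $\mu$ be MAR($p$) and let $\pi$ have at most $L$ leaves. For all $P,Q$,*
$$
|\mathcal L_P(\pi)-\mathcal L_Q(\pi)|\le L^{\gamma}\operatorname{TV}(P^\mu,Q^\mu)^{\kappa}. \tag{4}
$$
*Suppose also that $p<1/2$, that each node has one designated normal branch, and that every path takes at most $h$ other branches. Then $L^\gamma$ can be replaced by $(1-2p)^{-h}$.*

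**Corollary 1.** *If all policies in $\Pi$ have at most $L$ leaves, Theorem 2 holds with $D=(2L^\gamma/\varepsilon)^{2/\kappa}$. In part 2, the weighted loss is replaced by the signed estimator of Appendix A.4.*

For example, a screening policy that orders up to $b$ tests and stops at the first abnormal result has $L=b+1$ and $h=1$. Its price of missingness is polynomial in $b$ for every fixed $p$, and independent of $b$ for $p<1/2$.

For $p\le1/2$, inequality (4) is exactly tight. Take MCAR and uniform bits, and let $y$ equal the parity of $b$ bits under $P$ and its negation under $Q$. The policy that predicts this parity has $L=2^b$ and zero-one loss difference $1$, while $\operatorname{TV}(P^\mu,Q^\mu)=q^b=L^{-\gamma}$.

Applied to a single leaf, the proofs estimate the probability of a fixed feature vector from $O(\varepsilon^{-2/\kappa})$ records under any known MAR($p$) mechanism. This rate is optimal up to logarithmic factors already under MCAR (Polyanskiy et al., 2017, Theorem 1).

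### 4.4 MCAR Is Not the Worst Case

One might hope to derive these results by thinning MAR records into MCAR records. This works for a mechanism that visits the features in a fixed order and records each with probability $q_t\ge q$ given what it has recorded so far: keep the feature with probability $q/q_t$. Rezvan et al. also observe that missingness can do little damage when good acquisition routes are interchangeable. The next example shows that both properties fail for general MAR.

**Example 1 (The Ballot Problem).** There are $5r$ disjoint *routes*, each consisting of $b$ unit-cost features. The label $y\in\{\pm1\}$ is uniform. Under $P_s$, for $s\in\{\pm1\}$, a hidden sign $\theta$ equals $y$ with probability $(1+s\beta)/2$. A uniformly random set of $3r$ routes votes $\theta$, and the other $2r$ routes vote $-\theta$.

Each vote is secret-shared among the features of its route, so it can be read only if the route is complete. The predictor returns the vote of a completely acquired route, or $+1$ if there is none. The loss is zero-one.

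Under MCAR and for large $r$, the complete routes in one record reveal $\theta$. Now redraw the MCAR mask until at least $2r$ complete routes vote for each sign. By symmetry, this mechanism is MAR($p$) on the support of the data, and binary features suffice. Its records are tied with probability at least $1-q^b$. In the proof, we append uninformative tags to the votes so that Definition 1 holds on the whole product space.

**Theorem 4 (Interchangeable routes do not help).** *Let $p,p'\in(0,1)$, $(1-p)^b\le1/3$, $\varepsilon\le1/50$, and $\delta<1/4$. Consider the tagged version of Example 1 with $\beta=25\varepsilon$ and any $r\ge20(1-p')^{-b}$. The goal is regret at most $\varepsilon$ with probability at least $1-\delta$ under both $P_+$ and $P_-$.*

1. *Under independent MCAR at rate $p'$, any $n\ge\varepsilon^{-2}\log(1/\delta)$ suffices.*
2. *There is a MAR($p$) mechanism under which every learner, even one that knows the mechanism, requires*
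$$
n\ge\frac{\log(1/(4\delta))}{1875\,\varepsilon^2(1-p)^b}.
$$

Part 2 matches Theorem 2 with $N=2$ up to a constant factor when $\delta\le1/8$. Letting $b$ grow shows that, however small $p$ is and however close $p'$ is to one, no procedure converts all MAR($p$) records into MCAR records of rate $p'$.

Finally, the proof of Rezvan et al. uses that each set $S$ is available with probability $(1-p)^{|S|}$. Under MAR, this property cannot replace (1), even if it holds for every instance.

**Proposition 1 (Availability of sets is not enough).** *Let $p\ge2/3$, $d=3r+1$, and $b=1$. There is a MAR mechanism on binary features with $\Pr(S\subseteq T\mid z)\ge(1-p)^{|S|}$ for all $S$ and $z$, together with a predictor and two distributions, such that regret below $1/8$ with probability at least $1-\delta$ under both distributions requires $n\ge(1-2\delta)(1-p)^{-(d-1)/3}$.*

## 5 Conclusion

For training data that are MAR($p$), we have shown that (i) each record is worth at least one discounted online episode; (ii) the price of missingness is at most $(1-p)^{-b}$, and polynomial for policies with few leaves; and (iii) interchangeable routes, which remove this price under MCAR, need not reduce it at all.

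Our guarantees are statistical and assume exact optimization over a correctly specified class. We have not determined the best exponent of $L$ in Corollary 1. It is also open whether Theorem 4 holds with binary features when MAR is required outside the support of the data.

## References

- Y.-C. Chen. Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics*, 2022.
- A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
- Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.
- R. Gill, M. van der Laan, J. Robins. Coarsening at random: characterizations, conjectures, counter-examples. *First Seattle Symposium in Biostatistics*, 1997.
- I. Hodkinson, M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic*, 2003.
- J. Janisch, T. Pevný, V. Lisý. Classification with costly features as a sequential decision-making problem. *Machine Learning*, 2020.
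- N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- Kobayashi et al. Learning-To-Measure: in-context active feature acquisition. arXiv:2510.12624, 2025.
- L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- R. Rezvan, V. Schütz, H. Wu, L. Aronsson, M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.
- J. Robins, R. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 1997.
- J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
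- D. Rubin. Inference and missing data. *Biometrika*, 1976.
- S. Seaman, J. Galati, D. Jackson, J. Carlin. What is meant by "missing at random"? *Statistical Science*, 2013.
- B. Sun, E. Tchetgen Tchetgen. On inverse probability weighting for nonmonotone missing at random data. *JASA*, 2018.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. von Kleist, A. Zamanian, I. Shpitser, N. Ahmidi. Evaluation of active feature acquisition methods for static feature settings. arXiv:2312.03619, 2023.
- W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
- Y. Zou, H. Hu, G. Kremling, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

## A Proofs

When $z$ is fixed, we abbreviate $\mu(T\mid z)$ to $\mu(T)$. Let $\rho=p/q$. Iterating (1) gives
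$$
\mu(T\setminus A)\le\rho^{|A|}\mu(T)\qquad\text{for }A\subseteq T. \tag{5}
$$
In particular, if $\mu(T)=0$ then $\mu$ vanishes on all subsets of $T$. Our convention for zero denominators therefore loses no terms in the sums below.

### A.1 Proof of Theorem 1

Suppose $a\notin S$ and $S\cup\{a\}\subseteq T$. By (5),
$$
\Sigma_{S\cup\{a\}}(T)=\Sigma_S(T)+\Sigma_S(T\setminus\{a\})\le(1+\rho)\Sigma_S(T)=\Sigma_S(T)/q .
$$
Hence the probabilities in Definition 2 are at most one.

Fix $z$ and the internal randomness of the policy. Let $S_t$ be the set of its first $t$ requests on the complete instance. Since $\Sigma_\emptyset(T)=\mu(T)$, the acceptance probabilities telescope. Given $T$, replay answers the first $t$ requests with probability $\mathbf 1\{S_t\subseteq T\}\,q^t\Sigma_{S_t}(T)/\mu(T)$. Averaging over $T$ gives
$$
q^t\sum_{T\supseteq S_t}\ \sum_{A\subseteq S_t}\mu(T\setminus A)=q^t,
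$$
because every subset of $[d]$ occurs exactly once as $T\setminus A$. This proves the first claim. It also shows that
$$
0\le W_\pi^\mu\le q^{-b},\qquad \mathbb E[W_\pi^\mu\mid z]=1. \tag{6}
$$

If the policy finishes with the set $S$, output $(S,x_S,y)$ with probability $q^{b-|S|}$. In all other cases output $\perp$. This is a randomized function of the record that does not depend on $P$, and it maps $P^\mu$ to $q^bP^\pi+(1-q^b)\delta_\perp$. The data processing inequality gives $q^bH^2(P^\pi,Q^\pi)\le H^2(P^\mu,Q^\mu)$. ∎

### A.2 Proof of Theorem 2

We first recall a standard likelihood bound (cf. Wong & Shen, 1995), and then apply it to each approach.

**Lemma 1.** *Consider $n$ independent samples from a distribution $R$ on a finite set, and a class of distributions that contains $R$. Suppose each member lies below one of $N$ nonnegative functions of mass at most $1+1/n$. With probability at least $1-\delta$, every maximum likelihood estimate $\widehat R$ satisfies $H^2(R,\widehat R)\le4\log(eN/\delta)/n$.*

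*Proof.* For each of the $N$ functions $U$, let $A_U=\sum\sqrt{RU}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the samples $\omega_i$ satisfy
$$
\prod_i\sqrt{U(\omega_i)/R(\omega_i)}\le(N/\delta)A_U^n\qquad\text{for all }U.
$$
Choose $U\ge\widehat R$. The product is then at least one, so $1-A_U\le-\log A_U\le\log(N/\delta)/n$. Therefore
$$
H^2(R,U)\le2+\frac1n-2A_U\le\frac{2\log(N/\delta)+1}{n}.
$$
Also $H^2(U,\widehat R)\le\sum(U-\widehat R)\le1/n$. The claim follows from $H^2(R,\widehat R)\le2H^2(R,U)+2H^2(U,\widehat R)$. ∎

**Generative restoration.** The map $U\mapsto U^\mu$ defined by (2) preserves order and total mass. The factor $\mu$ is common to all likelihoods, so $\widehat P^\mu$ is a maximum likelihood estimate in $\{Q^\mu:Q\in\mathcal G\}$. By Lemma 1 and (3), with probability at least $1-\delta$, every policy satisfies
$$
|\mathcal L_P(\pi)-\mathcal L_{\widehat P}(\pi)|\le H(P^\pi,\widehat P^\pi)\le2\sqrt{\frac{\log(eN/\delta)}{nq^b}}\le\frac\varepsilon2 .
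$$
A minimizer of $\mathcal L_{\widehat P}$ thus has regret at most $\varepsilon$.

**Reweighting.** Let $\Lambda=\log(4e|\mathcal M||\Pi|/\delta)$ and $B=q^{-b}$. By (2), $P^{\widehat\mu}$ is a maximum likelihood estimate in $\{P^{\mu'}:\mu'\in\mathcal M\}$. By Lemma 1, with probability at least $1-\delta/2$,
$$
H(P^\mu,P^{\widehat\mu})\le2\sqrt{\Lambda/n}. \tag{7}
$$

Let $g\in[0,B]$ be the loss of $\pi$ multiplied by $W_\pi^{\widehat\mu}$. By (6), its mean under $P^{\widehat\mu}$ is $\mathcal L_P(\pi)$. Let $m$ be its mean under $P^\mu$ and $\bar g$ its empirical mean. The triangle inequality in $\ell_2$ gives
$$
\big|\sqrt m-\sqrt{\mathcal L_P(\pi)}\big|\le\sqrt B\,H(P^\mu,P^{\widehat\mu}).
$$

For independent variables in $[0,1]$ with mean $u$, the Chernoff–Hoeffding bound on either tail of the average at level $v$ is $e^{-n\operatorname{kl}(v,u)}$. The binary relative entropy satisfies $\operatorname{kl}(v,u)\ge(\sqrt v-\sqrt u)^2$. A union bound over $\mathcal M\times\Pi$ therefore gives $|\sqrt{\bar g}-\sqrt m|\le\sqrt{B\Lambda/n}$ for all policies, with probability at least $1-\delta/2$.

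On both events, $\sqrt{\bar g}$ is within $3\sqrt{B\Lambda/n}$ of $\sqrt{\mathcal L_P(\pi)}$ for all $\pi$. The empirical minimizer is thus optimal for $\sqrt{\mathcal L_P}$ up to $6\sqrt{B\Lambda/n}$. Since $\mathcal L_P\le1$, its regret is at most $12\sqrt{B\Lambda/n}\le\varepsilon$. ∎

### A.3 Proof of Theorem 3

Let $\phi(z)\in[-1,1]$ be twice the loss of $\pi$ on $z$, minus one. On each leaf $v$ it is a function $\phi_v(y)$ of the label. We prove that every signed measure $\nu$ satisfies
$$
\Big|\sum_z\phi(z)\nu(z)\Big|\le L^\gamma\,\|\nu\|_1^{1-\kappa}\,\|\nu^\mu\|_1^{\kappa}. \tag{8}
$$
Taking $\nu=P-Q$ then gives (4).

#### A.3.1 A Signed Bellman Backup for $p\le1/2$

We define, from the leaves upward, a function $G_v$ of the record and a number $\sigma_v$ for each node $v$. At a leaf, $G_v=\phi_v(y)$ and $\sigma_v=1$.

Let $v$ be an internal node that tests feature $a$. Let $\sigma'\ge\sigma''$ be the two largest numbers among its children, and let $v_0$ be a child attaining $\sigma'$. Set
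$$
u=\min\Big\{1,\frac{\sigma'-\sigma''}{2p\sigma'}\Big\},\qquad 
\sigma_v=\max\Big\{\sigma',\frac{\sigma'+\sigma''}{2q}\Big\}.
$$
Writing $w$ for the child selected by $x_a$, define
$$
G_v(T)=\begin{cases}
u\,G_{v_0}(T), & a\notin T,\\[4pt]
G_w(T)+\dfrac{\mu(T\setminus\{a\})}{\mu(T)}\Big[G_w(T\setminus\{a\})-u\,G_{v_0}(T\setminus\{a\})\Big], & a\in T.
\end{cases}
$$
By MAR and induction, $G_v(T)$ depends only on $(T,x_T,y)$.

**Unbiasedness.** Fix $z$. For $a\notin T$ and $T^+=T\cup\{a\}$, the terms containing $u$ cancel, leaving
$$
\mu(T)G_v(T)+\mu(T^+)G_v(T^+)=\mu(T)G_w(T)+\mu(T^+)G_w(T^+).
$$
Hence $\mathbb E[G_v\mid z]=\mathbb E[G_w\mid z]$. Following the path of $z$ gives $\mathbb E[G_{\mathrm{root}}\mid z]=\phi(z)$.

**Boundedness.** We show $|G_v|\le\sigma_v$ by induction. If $a\notin T$, then $|G_v|\le\sigma'$. If $a\in T$, then (5) bounds $|G_v|$ by
$$
A_0=\sigma'/q-\rho u\sigma'\quad\text{if }w=v_0,\qquad 
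A_1=\sigma''/q+\rho u\sigma'\quad\text{if }w\ne v_0 .
$$
The choice of $u$ ensures $A_1\le A_0$. If $u<1$, then $A_0=(\sigma'+\sigma'')/(2q)$. If $u=1$, then $A_0=\sigma'$.

**Solving the recursion.** Here $2^\gamma=1/q$ and $\gamma\le1$. By concavity,
$$
\frac{L_1^\gamma+L_2^\gamma}{2q}\le\frac1q\Big(\frac{L_1+L_2}2\Big)^\gamma=(L_1+L_2)^\gamma .
$$
By induction, $\sigma_{\mathrm{root}}\le L^\gamma$. Since $\sum\phi\,\nu=\sum G_{\mathrm{root}}\,\nu^\mu$, this proves (8).

For the last claim of the theorem, let $c=(1-2p)^{-1}$. By induction, the normal child has number at most $c^h$ and all other children have number at most $c^{h-1}$. Since $(c^h+c^{h-1})/(2q)=c^h$, we obtain $\sigma_v\le c^h$.

#### A.3.2 Analytic Continuation for $p>1/2$

Fix a leaf $v$. It corresponds to a product set $\prod_aE_a$. Let $V=\{a:x_a\notin E_a\}$, so that $z$ reaches $v$ exactly when $V=\emptyset$. For $\xi\in\mathbb C$, define
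$$
g_\xi=\phi_v(y)\Big(\frac{\xi-p}{p}\Big)^{|T\cap V|}\frac{\mu(T\setminus V)}{\mu(T)} .
$$
The record determines $T\cap V$, and hence $g_\xi$. By (5), $|g_\xi|\le1$ when $|\xi-p|\le q$. Summing first over $T\cap V$ gives
$$
\mathbb E[g_\xi\mid z]=\phi_v(y)\,c(z)\,\xi^{|V|},\qquad c(z)=p^{-|V|}\Pr(T\cap V=\emptyset\mid z).
$$
For $T$ disjoint from $V$, (5) gives $\sum_{A\subseteq V}\mu(T\cup A)\ge p^{-|V|}\mu(T)$. Summing over such $T$ shows that $c(z)\le1$. Also, $c(z)=1$ when $V=\emptyset$.

Consider the polynomial $F(\xi)=\sum g_\xi\,\nu^\mu$. The value $F(0)$ is the contribution of $v$ to $\sum\phi\,\nu$, and
$$
|F(\xi)|\le\|\nu\|_1\quad\text{for }|\xi|\le1,\qquad 
|F(\xi)|\le\|\nu^\mu\|_1\quad\text{for }|\xi-p|\le q.
$$
Substitute $\xi=1-1/\zeta$. The two disks correspond to $\operatorname{Re}\zeta\ge1/2$ and $\operatorname{Re}\zeta\ge1/(2q)$, and $\xi=0$ corresponds to $\zeta=1$. Since
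$$
\frac{1-1/2}{1/(2q)-1/2}=\frac qp=\kappa,
$$
Hadamard's three-lines theorem gives $|F(0)|\le\|\nu\|_1^{1-\kappa}\|\nu^\mu\|_1^\kappa$. (For $p\le1/2$, this single-leaf bound is immediate because $0$ lies in the smaller disk.) Summing over the leaves proves (8). ∎

### A.4 Proof of Corollary 1

For restoration, Lemma 1 gives $\operatorname{TV}(P^\mu,\widehat P^\mu)\le D^{-1/2}$ with probability at least $1-\delta$. By (4), the regret is at most $2L^\gamma D^{-\kappa/2}=\varepsilon$.

For part 2, put $\eta=\varepsilon/2$ and $B=\eta\sqrt D$. Then $\eta^{1-\kappa}B^\kappa=L^\gamma$. For each $\mu'\in\mathcal M$ and $\pi\in\Pi$, inequality (8) therefore implies
$$
\sum\phi\,\nu\le\eta\|\nu\|_1+B\|\nu^{\mu'}\|_1\qquad\text{for all }\nu .
$$
The right side is the support function of the compact convex set
$$
\{\,\psi+\mathbb E_{\mu'}[G\mid\cdot\,]:\ \|\psi\|_\infty\le\eta,\ \|G\|_\infty\le B\,\},
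$$
where $G$ ranges over functions of the record. Hence $\phi$ belongs to this set. Fix a corresponding $G_\pi^{\mu'}$, which is bounded by $B$ and has bias at most $\eta$ at every $z$.

The learner minimizes the empirical mean of $G_\pi^{\widehat\mu}$. By (7), Hoeffding's inequality, and a union bound over $\mathcal M\times\Pi$, with probability at least $1-\delta$ this mean differs from $\mathbb E_P\phi=2\mathcal L_P(\pi)-1$ by at most
$$
\eta+4B\sqrt{\Lambda/n}+B\sqrt{2\Lambda/n}\le\tfrac32\eta
$$
for all $\pi$. The regret is therefore at most $\frac32\eta\le\varepsilon$. ∎

### A.5 Proof of Theorem 4

The proof has four steps:

1. We add tags to the votes.
2. We define the mechanism on the whole product space.
3. We bound the information in one record.
4. We compare the two learning problems.

Write $\lambda=q^b\le1/3$, and let $v_i\in\{\pm1\}$ be the vote of route $i$.

#### A.5.1 Add Tags to the Votes

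We use the pigeonhole coloring of Hodkinson & Otto (2003). Let $\mathcal U$ be the set of pairs $U=(U_+,U_-)$ of disjoint sets of $2r+1$ routes each. Route $i$ *matches* $U$ if $i\in U_{v_i}$. Its *tag* assigns a color in $[4r+1]$ to every $U\in\mathcal U$.

Two routes *conflict* if they both match some $U$ and give it the same color. By the pigeonhole principle, no conflict-free set contains $2r+1$ routes of each vote.

Under $P_\pm$, one vote occurs only $2r$ times, so at most $4r+1$ routes match any $U$. Independently for each $U$, give the matching routes uniformly random distinct colors, and give all other routes color $1$. There are then no conflicts. Moreover, given all votes, the law of the tags on any set of routes depends only on the votes of those routes.

Identify the set of (vote, tag) pairs with a cyclic group. Independently for each route, draw its $b$ features uniformly subject to their sum being its pair. Any proper subset of these features is uniform and independent of all votes, all tags, and the label.

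#### A.5.2 Define the Mechanism

Every $x$ in the product space assigns a vote and a tag to each route. Let $E(T,x)$ be the indicator that the routes contained in $T$ include a conflict-free set with $2r$ routes of each vote. It depends only on $(T,x_T)$ and is nondecreasing in $T$.

Let $\mu_0$ be independent MCAR at rate $p$, and put $Z(x)=\sum_T\mu_0(T)E(T,x)$. On the support of $P_\pm$,
$$
Z(x)=Z_0:=\lambda^{2r}\Pr\big(\operatorname{Bin}(3r,\lambda)\ge2r\big).
$$

**Claim.** *For every $x$, $Z(x)\le Z_0$.*

First consider a conflict-free set $C$ of $5r-k$ routes. It contains $2r$ routes of each vote only if its vote counts are $2r$ and $3r-k\ge2r$. In that case, the probability under $\mu_0$ that its complete routes include $2r$ of each vote is
$$
\lambda^{2r}\Pr\big(\operatorname{Bin}(3r-k,\lambda)\ge2r\big)\le2^{-k}Z_0 .
$$
The inequality holds because, for $2r\le j<m\le3r$,
$$
\frac{\Pr(\operatorname{Bin}(m-1,\lambda)=j)}{\Pr(\operatorname{Bin}(m,\lambda)=j)}=\frac{m-j}{m(1-\lambda)}\le\frac12 .
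$$

Now build a binary tree whose root is the set of all routes. Whenever a set contains a conflicting pair, create two children by deleting one or the other member of that pair. The leaves are conflict-free, and every conflict-free set is contained in some leaf. A leaf at depth $k$ has $5r-k$ routes, and $\sum_{\text{leaves}}2^{-\text{depth}}=1$. A union bound over the leaves proves the claim.

Define
$$
\mu(T\mid z)=\frac{\mu_0(T)E(T,x)}{Z_0}+\mathbf 1\{T=[d]\}\Big(1-\frac{Z(x)}{Z_0}\Big).
$$
By the claim, this is a probability distribution for every $z$. It is MAR because the second term is present only when all features are available. It satisfies (1) because $\mu_0$ does and $E$ is nondecreasing.

#### A.5.3 Bound the Information in One Record

On the support of $P_\pm$, all $2r$ minority routes are complete. The number of complete majority routes is $\operatorname{Bin}(3r,\lambda)$ conditioned to be at least $2r$. Let $J$ be the indicator that it exceeds $2r$. Then $J$ is independent of $(\theta,y)$. For $j\ge2r$, consecutive binomial probabilities have ratio
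$$
\frac{3r-j}{j+1}\cdot\frac{\lambda}{1-\lambda}\le\lambda,
$$
so $\Pr(J=1)\le\lambda$.

Condition on $J=0$ and on $(\theta,y)$. The routes split into $2r$ complete routes voting $+1$, $2r$ complete routes voting $-1$, and $r$ incomplete routes. By symmetry, this partition is uniformly random. The tags of the complete routes depend only on their votes. Within each incomplete route, the mask is MCAR conditioned on incompleteness, and the visible values are uniform. Hence the conditional law of $(T,x_T)$ does not depend on $(\theta,y)$.

A record can therefore be generated from $(y,J,J\theta)$ without knowing $s$. By data processing and $\beta\le1/2$,
$$
\operatorname{KL}(P_+^\mu\,\|\,P_-^\mu)\le\lambda\beta\log\frac{1+\beta}{1-\beta}\le3\lambda\beta^2 .
$$

#### A.5.4 Compare the Learning Problems

The first $b-1$ values that a policy sees are uniform and independent of the votes and the label. Whether it completes a route, and which one, is therefore independent of them. Let $\alpha$ be the probability that it completes a route. Since $\mathbb E[v_iy]=s\beta/5$, its accuracy under $P_s$ is $\frac12+\alpha s\beta/10$.

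Its regrets under $P_+$ and $P_-$ are thus $2.5\varepsilon(1-\alpha)$ and $2.5\varepsilon\alpha$. A successful learner identifies $s$ with error probability at most $\delta$ by checking whether $\alpha>1/2$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-\operatorname{KL}}$. Hence $2\delta\ge\frac12e^{-3n\lambda\beta^2}$, which is part 2.

For part 1, let $\lambda'=(1-p')^b$. Let $\widehat\theta$ be the majority vote of the complete routes, with ties broken at random. The sum of their votes, multiplied by $\theta$, has mean $r\lambda'\ge20$ and variance at most $5r\lambda'$. By Chebyshev's inequality, $\Pr(\widehat\theta\ne\theta)\le1/4$.

Since $\widehat\theta\theta$ is independent of $(\theta,y)$, we get $s\,\mathbb E[y\widehat\theta]\ge\beta/2$. By Hoeffding's inequality, the empirical mean of $y\widehat\theta$ has sign $s$ except with probability $e^{-n\beta^2/8}\le\delta$. Knowing $s$ gives zero regret. ∎

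### A.6 Proof of Proposition 1

Split the first $3r$ features into three blocks of size $r$, with parities $u_1,u_2,u_3$, and let $x_d\in\{\pm1\}$. The mechanism chooses one block uniformly and erases each of its features independently with probability $p$. It records the other two blocks completely, and it records $x_d$ exactly when their parities agree. This mechanism is MAR.

Among any three bits, two agree. A set $S$ containing $d$ is therefore available with probability at least $\frac13q^{|S|-1}\ge q^{|S|}$. Any other set is available with probability at least $q^{|S|}$.

Under $P_s$, for $s\in\{\pm1\}$, let $u$ be uniform on $\{000,100,010,001\}$ and let the blocks be uniform given their parities. Let $y\in\{\pm1\}$ be uniform and independent of the blocks. Set $x_d=-sy$ if $u=000$, and $x_d=sy$ otherwise.

Suppose the chosen block is incomplete. If $x_d$ is not recorded, the law of the record does not depend on $s$. If it is recorded, the two visible parities are zero and the hidden parity is uniform, so $x_d$ is uniform given the rest of the record. Thus $\operatorname{TV}(P_+^\mu,P_-^\mu)\le q^r$.

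Use the zero-one loss and the predictor that returns $x_d$ if it was acquired and $+1$ otherwise. A policy that acquires $x_d$ with probability $\alpha$ has regret $(1-\alpha)/4$ under $P_+$ and $\alpha/4$ under $P_-$. Regret below $1/8$ therefore identifies $s$. Doing so with error probability at most $\delta$ under both distributions requires $nq^r\ge1-2\delta$. ∎
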